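# The Iteration Complexity of PropEn: Matched Data Can Outrun the Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

PropEn improves a design by repeatedly applying a map trained on pairs of nearby designs, the second better than the first. Its existing theory concerns a single step, which approximates the property gradient when the matching radius is small. We ask how many steps the map needs at a *fixed* radius, and determine the worst case up to one logarithmic factor. Consider log-concave data in $\mathbb R^m$, a quasi-concave property, matching radius $r$ and diameter $D$. The population map reaches the best $\varepsilon$-fraction of the data in
$$O\!\left(\frac{mD^2}{r^2}\Big(m+\log\frac1\varepsilon\Big)\right)$$
steps. No smoothness constant or condition number appears, whereas following the exact gradient can take $\Omega(1/\varepsilon)$ steps even in the plane. The bound tolerates small model errors and, for concave properties, extends to a finite property threshold. Once $m\gtrsim\log^3(D/r)$, it is tight up to a factor $\log(mD/r)$ for every $\varepsilon\le1/2$, even for concave properties.

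## 1 Introduction

Design in science and engineering is iterative: a candidate is modified, and the result becomes the next starting point. A learned design rule should therefore be judged by its whole trajectory.

PropEn, introduced by Tagasovska, Gligorijević, Cho and Loukas [1], is such a rule. It pairs each training example with nearby examples of higher property value, regresses the second member of each pair on the first, and iterates the fitted map. The analysis in [1] relates one step to the property gradient and bounds the likelihood of its output. It does not say how good the design is after $T$ steps.

The gradient picture suggests that the answer depends on the conditioning of the property. We show that there is a bound which does not. At a fixed radius, PropEn moves to the barycenter of its better neighbors, and so overtakes a constant fraction of them. The difficulty is that the neighborhood moves too. New competitors enter it at every step, and they can replace the overtaken ones almost exactly.

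Our contributions are:

- A linear convergence rate that is uniform over quasi-concave properties and log-concave data, and is stable under model error (Section 2.2).
- An extension to matching with a cap on the property gain (Section 2.3).
- An instance that attains the bound, up to one logarithm, jointly in dimension, radius and accuracy (Section 3).

## 2 Iterating PropEn at a fixed radius

**Problem setup.** Designs have law $P$ on $\mathbb R^m$, with log-concave density $p$. Let $\mathcal X=\{p>0\}$. The property $g:\mathbb R^m\to\mathbb R$ is quasi-concave, meaning that its superlevel sets are convex. We exclude plateaus by assuming $P(g=c)=0$ for every $c<\sup_{\mathcal X}g$, which is automatic for concave $g$.

We measure a design by its *rank*
$$Q(x)=P(K(x)),\qquad K(x)=\{x'\in\mathcal X: g(x')>g(x)\}.$$
A design of rank $\varepsilon$ is at least as good as each of $n$ fresh samples with probability at least $1-n\varepsilon$.

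In the notation of [1], the matching radius is $r=\sqrt{\Delta_x}$. The seed is $x_0\in\mathcal X$, and $D\ge r$ bounds the diameter of $\{x\in\mathcal X:g(x)\ge g(x_0)\}$. The letters $c,C$ and all $O(\cdot)$ terms involve only absolute constants.

### 2.1 Average the matches

Suppose $Q(x)>0$, and let $\nu_x$ be $P$ conditioned on
$$M(x)=K(x)\cap B(x,r).$$
This is well defined for every $r>0$. Indeed, the convex set $\mathcal X\cap\{g\ge g(x)\}$ contains $x$, has positive volume, and differs from $K(x)$ by a null set.

The population minimizer of the matched reconstruction objective with squared loss is
$$f^*(x)=\mathbb E_{X'\sim\nu_x}\big[X'\mid g(X')-g(x)\le\Delta_y\big].$$
Write $f(x)$ and $\Sigma_x$ for the mean and covariance of $\nu_x$, so that $f^*=f$ when $\Delta_y=\infty$. The iteration stops if it reaches rank zero.

### 2.2 Count the steps

To allow for an imperfect model, call a step $x_t\to x_{t+1}$ *accurate* if
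$$\big\|\Sigma_{x_t}^{-1/2}\big(x_{t+1}-f(x_t)\big)\big\|\le\gamma:=10^{-6}\frac{r}{mD}.$$

**Theorem 1.** An accurate step stays in $\mathcal X$ and strictly increases $g$. Let $x_0,\dots,x_T\in\mathcal X$ have nondecreasing property values, and suppose that all but $N$ steps are accurate. If $Q(x_T)>\varepsilon>0$, then
$$T\le C\,\frac{mD^2}{r^2}\Big(m+\log\frac1\varepsilon+N\Big).$$
In particular, the iterates of $f$ satisfy this bound with $N=0$.

Appendix A.1 contains the proof. It tracks the largest concentration of better designs anywhere in the space. A three-point inequality shows that the iterate must approach this concentration for as long as it survives. Since the diameter is bounded, it cannot survive long.

**Remark 1.** Following the gradient gives no such guarantee. Let $P$ be uniform on $[-1,1]^2$, let $g(a,b)=\eta b-|a|$ with $0<\eta\le1$, and start at $b=0$. The gradients are $(\pm1,\eta)$. A step along either one that stays in the square changes $b$ by at most $2\eta$. For $1/(4\eta)$ steps we therefore have $g\le\eta/2$ and $Q\ge\eta/16$, whatever the step sizes. With $\eta=32\varepsilon$, reaching rank $\varepsilon$ takes $\Omega(1/\varepsilon)$ such steps. PropEn with $r=1$ takes $O(\log(1/\varepsilon))$.

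**Remark 2.** For uniform $p$ and concave $g$, a rate in *value* is elementary. A nonnegative concave function on a convex body has mean at least $1/(m+1)$ times its maximum. Hence $f$ contracts the optimality gap by the factor $1-r/((m+1)D)$. A small gap does not imply a small rank, however, and this argument does not cover quasi-concave properties.

### 2.3 Cap the improvement

A finite $\Delta_y$ makes the matched set nonconvex. For concave properties, each step is nevertheless either accurate or gains a substantial fraction of $\Delta_y$.

**Theorem 2.** Let $g$ be concave and put $G=\sup_{\mathcal X}g-g(x_0)$. For $0<\varepsilon<1$, the iteration $x_{t+1}=f^*(x_t)$ reaches rank at most $\varepsilon$ within
$$C\,\frac{mD^2}{r^2}\Big(m+\log\frac1\varepsilon+\frac{G}{\Delta_y}\log\frac{2mD}{r}\Big)$$
steps.

Appendix A.2 contains the proof. The extra cost does not depend on $\varepsilon$. Some such cost is necessary, because a linear property increases by at most $\Delta_y$ per step.

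## 3 A nearly slowest landscape

For a linear property and locally uniform data, a step of $f$ has length of order $r/\sqrt m$. One might expect the radius to cost only an initial travel time, followed by convergence at a constant rate. This is false: the factor $mD^2/r^2$ can be paid, up to a logarithm, for every halving of the rank.

**Theorem 3.** Let $D\ge Cr$, $m\ge C\log^3(D/r)$, $0<\varepsilon\le1/2$ and $0<\Delta_y\le\infty$. There exist a log-concave density with support of diameter at most $D$, a concave piecewise-affine property, and a seed such that the iterates of $f^*$ satisfy $Q(x_T)>\varepsilon$ whenever
$$T\le \frac{c}{\log(mD/r)}\cdot\frac{mD^2}{r^2}\Big(m+\log\frac1\varepsilon\Big).$$

Appendix A.3 contains the proof.

**Construction.** The density decays exponentially in one thin coordinate, which we call height. Near each iterate, the better designs essentially lie above a tilted floor. Their barycenter is one unit above the floor, but it is also displaced downhill, where there is more data. We choose the tilt so that these two effects nearly cancel. We then turn the floor gradually, so that the iterates follow a bounded helix that stays clear of all earlier floors.

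**Limitations.** Our results concern the population map and accurate approximations of it. We do not bound the training data needed for that accuracy, and the data requirement grows as the rank falls. Multimodal data, discrete designs and the mix regularizer of [1] are not covered. The constants are large. We leave open the logarithmic gap and the exact complexity when $m\ll\log^3(D/r)$.

## 4 Related work

The closest work is [1], whose guarantees concern single steps. Pinheiro et al. [2] replace regression on matched pairs by conditional density estimation. We know of no earlier upper or lower bound on the number of iterations of the regression map.

With infinite thresholds, PropEn is a version of the center-of-gravity method [3, 4]. Grünbaum's inequality [5, 6] then gives $Q(x_{t+1})\le(1-1/e)Q(x_t)$. Theorem 3 shows that this rate does not survive localization. Without the requirement of improvement, the map is mean shift [7]. Our function $F$ below is its shadow density [8], and inequality (3) is its standard ascent inequality [9]. Convergence results for mean shift, such as [10], concern a fixed density, whereas ours is cut at every step. Lemma 1 is modeled on the three-point inequality for proximal steps [11].

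The ball-proximal method [12] optimizes exactly over a ball and terminates in $\lceil D^2/r^2\rceil$ steps on convex problems. PropEn only averages the better points in that ball. Normalized gradient methods handle quasi-convexity at polynomial rates [13]. The comparison-based method of [14] has a linear rate that depends on a condition number. Meunier et al. [15] analyze a single average of the best samples near a nondegenerate optimum.

Our helix is a screw line in the sense of [16], with frequencies sampled as in random Fourier features [17]. It satisfies a relaxed form of self-contractedness [18]. Realizing prescribed nested convex sets as level sets is a known source of counterexamples [18, 19]. We use an explicit polyhedral version.

## 5 Conclusion

At a fixed radius, PropEn is a local center-of-gravity method. On log-concave data, its uncapped map converges linearly in rank for every quasi-concave property without plateaus. The worst-case cost is inversely proportional to $\Delta_x$, up to a logarithm. Shrinking the radius makes a single step more faithful to the gradient, but slows the iteration in the worst case.

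## Appendix A: Deferred proofs

We use three standard facts.

- **(F1)** Marginals of log-concave functions are log-concave [20]. In particular, if $Y$ has a log-concave density and $w$ is concave, then $s\mapsto\Pr(w(Y)>s)$ is log-concave.
- **(F2)** If $V$ has a continuous log-concave survival function $S$, then $S(\mathbb EV)\ge1/e$. Indeed, $S(V)$ is uniform, so $\log S(\mathbb EV)\ge\mathbb E\log S(V)=-1$.
- **(F3)** A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ [6, Lemma 5.5].

### A.1 Proof of Theorem 1

Let $\mu$ be a finite measure with bounded support and log-concave density $q$. Define
$$F(x)=\int(r^2-\|y-x\|^2)_+\,d\mu(y),\qquad W=\max F.$$
For a set $A$ of positive mass, let $b_A$ be the mean of $\mu(\cdot\mid A)$ and $v_A$ the trace of its covariance.

**Lemma 1 (three-point inequality).** Suppose $Z=\mu(B(x,r))>0$, and let $x^+=b_{B(x,r)}$. Every set $A$ of positive mass satisfies
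$$\mu(A)\big(\|x-b_A\|^2-\|x^+-b_A\|^2\big)\ge\mu(A)(r^2-v_A)-F(x).\tag{1}$$
Equivalently,
$$F(x)\ge\int_A(r^2-\|y-x\|^2)\,d\mu(y)+\mu(A)\|x^+-b_A\|^2.\tag{2}$$

*Proof.* Let $H(z,s)=\int(s-\|y-z\|^2)_+\,d\mu(y)$. By (F1), $H$ is jointly log-concave in $(z,s)$. Spheres are null, so dominated convergence shows that $H$ is differentiable at $(x,r^2)$. Its gradient there is $Z\,(2d,1)$, where $d=x^+-x$. Since $\log H$ lies below its tangent plane,
$$H\big(z,\;r^2-2d\cdot(z-x)\big)\le F(x)\quad\text{for all }z.$$
On the other hand, $H(z,s)\ge\mu(A)(s-v_A-\|b_A-z\|^2)$. Taking $z=b_A-d$ gives
$$F(x)\ge\mu(A)\big(r^2-v_A-2d\cdot(b_A-x)+\|d\|^2\big),$$
which is (1). ∎

Integrating only over $B(x,r)$ in the definition of $F(x^+)$ also gives
$$W\ge F(x^+)\ge F(x)+Z\|x^+-x\|^2.\tag{3}$$

**Lemma 2.** Every ball $A$ of radius $r$ satisfies $r^2\mu(A)\le5mW$.

*Proof.* Assume $\mu(A)>0$. Let $Y\sim\mu(\cdot\mid A)$ and $\lambda=\sqrt{m/(m+2)}$. The set $A'=(1-\lambda)b_A+\lambda A$ is a ball of radius $\lambda r$. Log-concavity, followed by Jensen's inequality for the convex function $q^{-(1-\lambda)}$, gives
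$$\mu(A')\ge\lambda^m\mu(A)\,\mathbb E\big[(q(b_A)/q(Y))^{1-\lambda}\big]\ge\lambda^m\mu(A)\ge\mu(A)/e.$$
Evaluating $F$ at the center of $A'$ yields $W\ge 2r^2\mu(A)/(e(m+2))$, which suffices. ∎

**Accurate steps are central.** Suppose step $t$ is accurate. Apply (F1)–(F3) to the one-dimensional marginals of $\nu_{x_t}$. Every halfspace with $x_{t+1}$ on its boundary then has mass at least $1/e-\gamma\ge1/3$. By separation,
$$\nu_{x_t}(K)\le2/3\quad\text{for every convex set }K\not\ni x_{t+1}.\tag{4}$$
Hence $x_{t+1}\in M(x_t)$, which proves the first assertion of the theorem. Since $\|\Sigma_{x_t}\|\le r^2$, we also have
$$\|x_{t+1}-f(x_t)\|\le\gamma r.\tag{5}$$

Let $F_t,W_t$ denote $F,W$ for the measure $P|_{K(x_t)}$. Both are nonincreasing in $t$. Put $\phi_t=F_t(x_t)$ and $\kappa=10^{-4}$.

**Lemma 3.** If step $t$ is accurate, then $\phi_t+\phi_{t+1}\le(2-\kappa)W_t$.

*Proof.* Both terms are at most $W_t$, so we may assume $\phi_t>(1-\kappa)W_t$. Set
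$$Z=P(M(x_t)),\qquad d=f(x_t)-x_t,\qquad E=M(x_t)\setminus K(x_{t+1}).$$
By (4), $\nu_{x_t}(E)\ge1/3$.

Under $\nu_{x_t}$, the concave function $w(y)=r^2-\|y-x_t\|^2$ has mean $\bar w=\phi_t/Z$. Its survival function is log-concave, equals $1$ at zero, and is at least $1/e$ at $\bar w$. It is therefore at least $e^{-s/\bar w}\ge1-s/\bar w$ on $[0,\bar w]$. Consequently,
$$\int_Ew\,dP\ge Z\int_0^{\bar w/3}\Big(\frac13-\frac s{\bar w}\Big)ds=\frac{\phi_t}{18}.$$

Inequality (3) gives $P(E)\|d\|^2\le\kappa W_t$. Inequality (2) with $A=E$ gives $P(E)\|b_E-f(x_t)\|^2\le W_t$. We also have the identity
$$r^2-\|y-f(x_t)\|^2=w(y)+\|d\|^2+2d\cdot(y-f(x_t)).$$
Combining these with (5) and Lemma 2,
$$\begin{aligned}
W_t-\phi_{t+1}&\ge F_t(x_{t+1})-F_{t+1}(x_{t+1})\ge\int_E(r^2-\|y-x_{t+1}\|^2)\,dP\\
&\ge\frac{\phi_t}{18}-2P(E)\|d\|\,\|b_E-f(x_t)\|-4\gamma r^2Z\\
&\ge\Big(\frac{1-\kappa}{18}-2\sqrt\kappa-20m\gamma\Big)W_t\ge\kappa W_t.\qquad∎
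\end{aligned}$$

**A block of accurate steps lowers the peak.** Let $L=2\lceil20mD^2/(\kappa r^2)\rceil$, and suppose steps $s,\dots,s+L-1$ are accurate. Let $z$ maximize $F_{s+L}$, and put $A=K(x_{s+L})\cap B(z,r)$. Then $P(A)(r^2-v_A)\ge W_{s+L}$, and Lemma 2 gives $P(A)\le5mW_s/r^2$.

The set $A$ lies in every $K(x_t)$ of the block. Also, $x_t$, $x_{t+1}$ and $f(x_t)$ are all within distance $D$ of $b_A$. Thus (1) and (5) give
$$P(A)\big(\|x_t-b_A\|^2-\|x_{t+1}-b_A\|^2+2\gamma rD\big)\ge W_{s+L}-\phi_t.$$
Sum over the block, applying Lemma 3 to consecutive pairs:
$$\frac{5mW_s}{r^2}\,(D^2+2L\gamma rD)\ge LW_{s+L}-L\Big(1-\frac\kappa2\Big)W_s.$$
Both $5mD^2/(Lr^2)$ and $10m\gamma D/r$ are at most $\kappa/8$. Therefore
$$W_{s+L}\le(1-\kappa/4)W_s.\tag{6}$$

**From the peak to the rank.** Let $z$ now maximize $F_0$. Since $F_0$ is log-concave,
$$F_T(x)\le\sqrt{W_TF_0(x)}\le\sqrt{W_T/W_0}\;F_0\Big(\frac{x+z}2\Big).$$
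By Fubini's theorem, $\int F_t$ equals $Q(x_t)$ times a constant independent of $t$. Integrating gives $Q(x_T)\le2^m\sqrt{W_T/W_0}\,Q(x_0)$.

At least $\lfloor T/L\rfloor-N$ disjoint blocks consist of accurate steps. By (6),
$$\varepsilon<Q(x_T)\le2^m(1-\kappa/4)^{(\lfloor T/L\rfloor-N)/2}.$$
Taking logarithms proves the theorem. ∎

### A.2 Proof of Theorem 2

Fix an iterate $x$ with $Q(x)>0$. Let $Y\sim\nu_x$, $V=g(Y)-g(x)$ and $\delta=\Pr(V>\Delta_y)$. We have $\delta<1$, because $g$ is continuous and $K(x)$ has positive mass in every ball around $x$. The point $f^*(x)$ is the mean of a law carried by the convex set $K(x)$, so it lies in $K(x)$.

Suppose first that $\delta\le\gamma^2/2$. For every vector $u$, Cauchy–Schwarz gives
$$|u\cdot(f^*(x)-f(x))|=\frac{|\operatorname{Cov}(u\cdot Y,\mathbf 1_{V\le\Delta_y})|}{1-\delta}\le\sqrt{\frac{\delta}{1-\delta}}\sqrt{u^\top\Sigma_xu}.$$
Hence the step is accurate.

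Otherwise, let $\lambda=\log(1/\delta)\in(0,\log(2/\gamma^2))$. By (F1), $\Pr(V>s)\ge e^{-\lambda s/\Delta_y}$ on $[0,\Delta_y]$. Jensen's inequality gives
$$g(f^*(x))-g(x)\ge\int_0^{\Delta_y}\frac{\Pr(V>s)-\delta}{1-\delta}\,ds\ge\Delta_y\Big(\frac1\lambda-\frac1{e^\lambda-1}\Big)\ge\frac{\Delta_y}{2+\lambda},$$
where the last step uses $e^\lambda-1\ge\lambda+\lambda^2/2$.

The total gain is at most $G$, so at most $(G/\Delta_y)(2+\log(2/\gamma^2))$ steps are inaccurate. Theorem 1 completes the proof. ∎

### A.3 Proof of Theorem 3

**Lemma 4 (helix).** Let $0<\rho\le1/5$, $1\le k\le1/\rho$ and $J=\log(2/\rho)$. In dimension $O(J^3)$ there is a sequence $(z_t)_{t\ge0}$ with unit increments $e_t=z_{t+1}-z_t$ such that
$$\|z_t\|\le7k/\sqrt\rho,\qquad|e_s\cdot z_t|\le6kJ\qquad\text{for all }s,t,\tag{7}$$
$$e_s\cdot(z_t-z_s)+\rho(t-s)\ge\tfrac12+k\|e_t-e_s\|\qquad\text{for all }s<t.\tag{8}$$

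*Proof.* Put $\omega_+=1/(4k)$, $\omega_-=\rho\omega_+/2$ and $U=(J+1)/\omega_-$. Draw $\omega_1,\dots,\omega_n$ independently with density $1/(J\omega)$ on $[\omega_-,\omega_+]$. Define
$$S(u)=\frac Jn\sum_j\sin(u\omega_j).$$
Its mean is $\operatorname{Si}(u\omega_+)-\operatorname{Si}(u\omega_-)$, where $\operatorname{Si}$ is the sine integral. The quantities $\frac Jn\sum_j\omega_j/\omega_+$ and $\frac Jn\sum_j\omega_-/\omega_j$ both have mean $1-\rho/2$.

By Hoeffding's inequality, each of these quantities deviates from its mean by more than $0.1$ with probability at most $2e^{-n/(200J^2)}$. Since $\log U=O(J)$, we can fix $n=O(J^3)$ frequencies for which the last two quantities, and $S(u)$ at every half-integer $u\in(0,U]$, are within $0.1$ of their means.

We claim that every positive half-integer $u$ satisfies
$$S(u)\ge0.6\min(1,u\omega_+)-u\omega_-.\tag{9}$$

- If $u\omega_+\le1$, use $\sin x\ge0.8x$ on $[0,1]$ and $\frac Jn\sum_j\omega_j\ge0.8\omega_+$.
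- If $1/\omega_+<u\le U$, use $\operatorname{Si}(x)\ge0.9$ for $x\ge1$ and $\operatorname{Si}(x)\le x$.
- If $u>U$, use $S(u)\ge-J\ge1-u\omega_-$.

Let $\sigma_j=2\sin(\omega_j/2)\in[0.99\omega_j,\omega_j]$ and $\alpha=1/\sum_j\sigma_j$. Then $\beta:=\alpha n\omega_+/J\in[0.9,1.3]$. Set
$$z_t=\big(\sqrt{\alpha/\sigma_j}\;e^{\mathrm i\omega_jt}\big)_{j\le n}\in\mathbb C^n\cong\mathbb R^{2n}.$$
Direct computation gives
$$\|e_t\|=1,\qquad\|z_t\|^2=\sum_j\frac\alpha{\sigma_j}\le\frac{1.5}{\omega_+\omega_-},\qquad e_s\cdot z_t=4k\beta\,S\big(t-s-\tfrac12\big).$$
These imply (7). Moreover, $e_s\cdot z_s=-1/2$. For $s<t$ and $u=t-s-1/2$,
$$\|e_t-e_s\|\le\min(2,\omega_+(t-s))\le2\min(1,u\omega_+).$$
By (9), $e_s\cdot z_t\ge2k\min(1,u\omega_+)-\rho u$, which proves (8). ∎

**Step 1: Parameters.** Rescale space so that $r=\sqrt{m+1}$. By taking the constant in the hypotheses large, we may assume that $m$, $D/r$ and $m/\log^3D$ exceed any required absolute constants. Put
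$$k=20\sqrt{\log D},\qquad\rho=(160k/D)^2,\qquad\delta=D^{-4},\qquad T=\Big\lfloor\frac{m/32+\log(1/(2\varepsilon))}{3\rho}\Big\rfloor.$$
Then $D^{-2}\le\rho\le0.01$, $k\le1/\rho$, and the helix fits in $\mathbb R^{m-1}$. Also,
$$T\ge cD^2\big(m+\log(1/\varepsilon)\big)/\log D,$$
which is the claimed bound in these units. Since rank is nonincreasing, it suffices to arrange $Q(x_T)>\varepsilon$.

**Step 2: One tilted floor.** Let $B$ be the centered ball of radius $r$ in $\mathbb R^{m-1}$. For $\xi$ uniform on $B$, let $\Lambda(a)=\log\mathbb Ee^{a\xi_1}$. The odd moments of $\xi_1$ vanish, and
$$\mathbb E\xi_1^{2j}=(2j-1)!!\prod_{i=1}^j\frac{m+1}{m-1+2i}.$$
These moments are bounded by the standard Gaussian ones and converge to them as $m\to\infty$. Hence $0\le\Lambda(a)\le a^2/2$, and for large $m$ we have $0.9\le\Lambda''\le1.1$ on $[0,2]$.

It follows that $\Psi(u)=\nabla_u\Lambda(\|u\|)$ maps $\{\|u\|\le2\}$ bijectively onto a centered ball of radius at least $1.8$. Both $\Psi$ and its inverse are $2$-Lipschitz on these balls. Choose $a>0$ with $a\Lambda'(a)=1-2\rho$, and put $v=\Lambda'(a)$. Then $a,v\in[0.9,1.1]$, and $\|vz_t\|\le D/20$ by (7).

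For $\|u\|\le2$, let $\pi_u$ be the law with density proportional to $e^{-\zeta}$ on
$$\{(\xi,\zeta):\xi\in B,\ \zeta>-u\cdot\xi\}.$$
Under $\pi_u$, the density of $\xi$ is proportional to $e^{u\cdot\xi}$, and $\zeta+u\cdot\xi$ is an independent standard exponential variable. Thus
$$\mathbb E_{\pi_u}(\xi,\zeta)=\big(\Psi(u),\,1-u\cdot\Psi(u)\big),\qquad\mathbb E_{\pi_u}\|(\xi,\zeta)\|^2=O(r^2).\tag{10}$$
For a unit vector $w$ and $\lambda\ge0$, we have $\mathbb E_{\pi_u}e^{\lambda w\cdot\xi}\le e^{(2+\lambda)^2/2}\le e^{4+\lambda^2}$. Taking $\lambda=k/4$ gives
$$\pi_u(w\cdot\xi>k/2)\le e^4D^{-25}.\tag{11}$$

**Step 3: The data.** Write designs as $(y,\tau h)\in\mathbb R^{m-1}\times\mathbb R$, with $\tau>0$ chosen below. Define
$$\Omega=\operatorname{conv}\big(\{0\}\cup\{vz_t:t\ge0\}\big)+2B,\qquad\psi(h)=\min(1+4h/m,\,2),$$
$$\mathcal X=\{(y,\tau h):0\le h\le r/\tau,\ y\in\psi(h)\Omega\}.$$
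This set is convex because $\psi$ is concave and $0\in\Omega$. Its diameter is at most $D/5+9r\le D$. Let $p\propto e^{-h}$ on $\mathcal X$.

The density of $h$ is proportional to $\psi(h)^{m-1}e^{-h}$. Ignore for a moment the truncation at $r/\tau$. This density is nondecreasing on $[0,m/4]$, so $\Pr(h>m/16)\ge3/4$. Since $\psi$ is nondecreasing, $\Pr(h>m/16+s)\ge\frac34e^{-s}$ for $s\ge0$. For small enough $\tau$ we therefore have
$$P\big(h>m/16+\log(1/(2\varepsilon))\big)>\varepsilon.\tag{12}$$

We also take $\tau$ so small that, for all $\|u\|\le2$,
$$\pi_u\big(\|\xi\|^2+\tau^2\zeta^2\le r^2,\ \ \tau(2r+3\rho T+\zeta)\le r\big)\ge1-\tfrac12D^{-20}.\tag{13}$$
This is possible uniformly in $u$. The density of $\xi$ is at most $e^{2r}$ times the uniform density, and $|\zeta|$ is at most $2r$ plus a standard exponential variable.

Finally, fix $\theta\in(0,1)$ with
$$\tfrac14(\theta^{-1}-1)>2r+3\rho T+2D.\tag{14}$$

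**Step 4: The trajectory.** We construct $x_t=(y_t,\tau h_t)$ for $t\le T$, starting from $y_0=vz_0$ and $h_0=2r$. We maintain
$$\|y_t-vz_t\|\le\delta,\qquad\rho\le h_t-h_{t-1}\le3\rho\quad(t\ge1).\tag{15}$$
Given the points up to time $t$, define
$$u_t=\Psi^{-1}(vz_{t+1}-y_t),\qquad\ell_t(y)=h_t-u_t\cdot(y-y_t).$$
Since $\Psi(ae_t)=ve_t$, we have $\|u_t-ae_t\|\le2\delta$. Put
$$K_t=\big\{(y,\tau h)\in\mathcal X:\ h>\ell_s(y)+\tfrac14(1-\theta^{t-s})\text{ for all }s\le t\big\}.$$
For $t<T$, let $x_{t+1}$ be the barycenter of $P$ on $K_t\cap B(x_t,r)$.

To verify (15), we first show that the earlier floors hardly matter. For $s<t$ and $\xi\in B$, (8) and $av=1-2\rho$ give
$$\begin{aligned}
(\ell_t-\ell_s)(y_t+\xi)&=h_t-h_s+u_s\cdot(y_t-y_s)-(u_t-u_s)\cdot\xi\\
&\ge\rho(t-s)+(1-2\rho)\,e_s\cdot(z_t-z_s)-a(e_t-e_s)\cdot\xi-O(\delta D)\\
&\ge0.98\big(\tfrac12+k\|e_t-e_s\|\big)-a(e_t-e_s)\cdot\xi-O(\delta D).
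\end{aligned}$$
Therefore
$$(\ell_t-\ell_s)(y_t+\xi)\ge\tfrac14\quad\text{whenever}\quad(e_t-e_s)\cdot\xi\le\tfrac k2\|e_t-e_s\|.\tag{16}$$
If $t-s>5D/\rho$, the first line of the computation gives the bound $1/4$ for every $\xi\in B$. At most $5D^3$ other indices remain. By (11), the bound holds simultaneously for all $s<t$ outside an event of $\pi_{u_t}$-probability at most $5e^4D^{-22}\le\frac12D^{-20}$.

Now use the coordinates $(\xi,\zeta)=(y-y_t,h-h_t)$. The set $K_t\cap B(x_t,r)$ lies in the support of $\pi_{u_t}$, and both densities are proportional to $e^{-\zeta}$ on it. Throughout that support, $y_t+\xi\in\Omega$ and $h_t+\zeta\ge0$. Together with (13), this shows that $P$ conditioned on $K_t\cap B(x_t,r)$ equals $\pi_{u_t}$ conditioned on an event of probability at least $1-D^{-20}$.

By (10) and Cauchy–Schwarz, this conditioning moves the mean by $O(rD^{-10})\le\delta$. Hence $\|y_{t+1}-vz_{t+1}\|\le\delta$, and
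$$h_{t+1}-h_t=1-u_t\cdot\Psi(u_t)+O(\delta)=2\rho+O(\delta)\in[\rho,3\rho].$$
This proves (15).

**Step 5: The property.** Define the concave piecewise-affine function
$$g(y,\tau h)=\min_{0\le s\le T}\theta^s\big(h-\ell_s(y)-\tfrac14\big).$$
Its $s$-th term exceeds $-\theta^t/4$ exactly when $h>\ell_s(y)+\frac14(1-\theta^{t-s})$. For $s>t$ this holds throughout $\mathcal X$, by (14). Thus $K_t=\mathcal X\cap\{g>-\theta^t/4\}$.

At $x_t$, the term $s=t$ equals $-\theta^t/4$. The terms with $s<t$ are larger, by (16) with $\xi=0$. Hence $g(x_t)=-\theta^t/4$ and $K(x_t)=K_t$, so $x_{t+1}=f(x_t)$.

Multiply $g$ by a positive constant so that its oscillation on $\mathcal X$ is at most $\Delta_y$. This changes neither $f$ nor the ranks, and it makes $f^*=f$.

**Step 6: The final rank.** For $y\in2\Omega$ and $s\le T$, (7) gives
$$|u_s\cdot(y-y_s)|=O\big(k\log(2/\rho)+r+\delta D\big)=O(\sqrt m),$$
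where we used $m\ge\log^3D$. For large $m$, it follows that
$$\ell_s(y)+\tfrac14\le3\rho T+O(\sqrt m)\le m/16+\log(1/(2\varepsilon)).$$
So $K_T$ contains the event in (12), and $Q(x_T)>\varepsilon$. ∎
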